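# A Short Proof of the Recovery Guarantee for Quantized Tensor Robust Principal Component Analysis

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Hou, and Eldar bounded the error of a constrained maximum likelihood (ML) estimator that recovers a low-tubal-rank tensor from dithered, quantized, and sparsely corrupted measurements. We give a short, self-contained proof of their main theorem, with its stated constants and probability, for all tensor sizes and any number of repeated measurements. The proof uses no matrix concentration inequality, covering argument, block circulant matrix, or tensor nuclear norm. Its only lemma tests each Fourier slice of the noise on a random unit vector and evaluates one expectation in two orders. The same proof removes the logarithmic factor from the error bound and makes the failure probability exponentially small.**

***Index Terms*—Tubal rank, quantized measurements, constrained maximum likelihood, spherical averaging.**

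## I. Introduction

Robust principal component analysis (RPCA) [2] splits a data matrix into a low-rank part and a sparse part. If the entries are coarsely quantized, recovery can be ill-posed, and adding random dithers before quantization is a standard remedy [3]. Lan et al. [4] approached the resulting quantized RPCA problem through its likelihood. Gao et al. [5] then obtained an order-optimal error bound under exact rank and sparsity constraints.

Videos and multispectral images have three modes rather than two. For such data, the tensor singular value decomposition (t-SVD) [6] and the tubal rank [7] lead to a tensor version of RPCA [8]. Wang, Hou, and Eldar [1] studied its quantized form, Q-TRPCA. Their main theorem [1, Theorem 1] bounds the Frobenius error of every global minimizer of a nonconvex ML problem. Their proof, the only one we know of, applies the matrix Bernstein inequality (see [9]) to block circulant matrices and then uses the duality between the tensor spectral and nuclear norms.

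This paper makes two contributions.

- We prove [1, Theorem 1], exactly as stated, from elementary linear algebra and scalar probability. The concentration estimate is proved in full.
- By changing one parameter in that proof, we remove the logarithmic factor that separates the upper and lower bounds of [1].

Several ingredients come from earlier work. Expanding the likelihood to second order and controlling the linear term is the scheme of Bhaskar and Javanmard [10] and Bhaskar [11]. Bounding the low-rank and sparse parts of that term separately follows [5] and [1]. Related guarantees for the CP and Tucker ranks, without sparse corruption, appear in [12] and [13].

Our lemma combines two known devices. The first bounds a supremum by integrating an exponential over a set on which the supremum is nearly attained, and goes back to Salem and Zygmund [14]. The second is the Gaussian linearization of a squared norm, as used by Hsu, Kakade, and Zhang [15]. Dixon [16] estimated spectral norms with random unit vectors. The results closest to our lemma are those of Liu, Power, and Chen [17], who bound the norm of a sub-Gaussian matrix by averaging its moment generating function over spheres, and of Dartois and McKenna [18], who use spherical moments to bound injective norms of tensors. What we add is a version that treats all Fourier slices at once, with an exact cap probability, and its application to Q-TRPCA.

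Section II collects the tensor algebra, and Section III describes the model. Section IV states the results and compares the two proofs. Section V concludes, and the Appendix contains the proofs.

## II. Tensor Algebraic Framework

### A. Notations

Calligraphic letters denote real $n_1\times n_2\times n_3$ tensors unless stated otherwise. We write $[n]=\{1,\dots,n\}$ and

$$N=n_1n_2n_3,\quad d=(n_1+n_2)n_3,\quad n_{(1)}=\max\{n_1,n_2\},\quad n_{(2)}=\min\{n_1,n_2\}.$$

Note that $d\ge2$ and $d/N\le 2/n_{(2)}$. The inner product $\langle\cdot,\cdot\rangle$ and the norms $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|_0$ counts nonzero entries. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\boldsymbol M^*$ is the conjugate transpose of $\boldsymbol M$. Logarithms are natural.

### B. Fourier Slices and Tubal Rank

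Apply the *unitary* discrete Fourier transform to every tube $\mathcal A(i,j,:)$, and let $\widehat{\boldsymbol A}_1,\dots,\widehat{\boldsymbol A}_{n_3}\in\mathbb C^{n_1\times n_2}$ be the frontal slices of the result. Parseval's identity reads

$$\langle\mathcal Z,\mathcal A\rangle=\sum_{k=1}^{n_3}\operatorname{Tr}\big(\widehat{\boldsymbol Z}_k^*\widehat{\boldsymbol A}_k\big).\tag{1}$$

The t-SVD of $\mathcal A$ is formed from the SVDs of these slices. The tubal rank, which is the number of nonzero singular tubes, is therefore [6], [7]

$$\operatorname{rank_t}(\mathcal A)=\max_k\operatorname{rank}\big(\widehat{\boldsymbol A}_k\big).$$

We measure noise by

$$\rho(\mathcal Z):=\Big(\sum_{k=1}^{n_3}\|\widehat{\boldsymbol Z}_k\|^2\Big)^{1/2}.$$

If $\operatorname{rank_t}(\mathcal A)\le q$, then

$$\langle\mathcal Z,\mathcal A\rangle\le\sqrt q\,\rho(\mathcal Z)\,\|\mathcal A\|_F.\tag{2}$$

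Indeed, let $\boldsymbol\Pi_k$ be the orthogonal projector onto the column space of $\widehat{\boldsymbol A}_k$. Replacing $\widehat{\boldsymbol Z}_k$ by $\boldsymbol\Pi_k\widehat{\boldsymbol Z}_k$ does not change the sum in (1), and $\|\boldsymbol\Pi_k\widehat{\boldsymbol Z}_k\|_F\le\sqrt q\,\|\widehat{\boldsymbol Z}_k\|$. The Cauchy–Schwarz inequality gives (2).

## III. Quantized Tensor Robust PCA

We use the model of [1]. Fix $\alpha>0$. The unknown pair $(\widetilde{\mathcal L},\widetilde{\mathcal C})$ lies in

$$\mathbb K_{r,s}=\big\{(\mathcal L,\mathcal C):\ \|\mathcal L\|_\infty\le\alpha,\ \|\mathcal C\|_\infty\le\alpha,\ \operatorname{rank_t}(\mathcal L)\le r,\ \|\mathcal C\|_0\le s\big\},$$

and $\widetilde{\mathcal X}=\widetilde{\mathcal L}+\widetilde{\mathcal C}$. Each entry of $\widetilde{\mathcal X}$ is measured $W$ times. A measurement adds an independent dither with distribution function $g$ and reports the index $l\in[K]$ of the quantization cell $(\omega_{l-1},\omega_l]$ that contains the sum. The observations $\mathcal Y^t_{ijk}$, $t\in[W]$, are thus independent, with

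$$\mathbb P\big(\mathcal Y^t_{ijk}=l\big)=f_l\big(\widetilde{\mathcal X}_{ijk}\big),\qquad f_l(x):=g(\omega_l-x)-g(\omega_{l-1}-x),\qquad\sum_{l=1}^Kf_l=1.$$

The guarantee involves the constants

$$\gamma_\alpha=\min_{l\in[K]}\inf_{|x|\le2\alpha}\left\{\frac{\dot f_l^2(x)}{f_l^2(x)}-\frac{\ddot f_l(x)}{f_l(x)}\right\},\qquad L_\alpha=\max_{l\in[K]}\sup_{|x|\le2\alpha}\frac{|\dot f_l(x)|}{f_l(x)}.$$

As in [1], these definitions presuppose that each $f_l$ is positive and twice differentiable on $[-2\alpha,2\alpha]$. In terms of $h_l:=-\log f_l$, they say that

$$\ddot h_l\ge\gamma_\alpha\quad\text{and}\quad|\dot h_l|\le L_\alpha\qquad\text{on }[-2\alpha,2\alpha].\tag{3}$$

For log-concave $f_l$ we have $\gamma_\alpha\ge0$. If $\gamma_\alpha=0$, a bound with $\gamma_\alpha$ in the denominator is read as $+\infty$.

## IV. Main Theoretical Results

### A. The Estimator

The estimator of [1] is any

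$$(\mathcal L^\#,\mathcal C^\#)\in\operatorname*{arg\,min}_{(\mathcal L,\mathcal C)\in\mathbb K_{r,s}}F(\mathcal L+\mathcal C),\qquad F(\mathcal X):=\sum_{i,j,k}\sum_{t=1}^Wh_{\mathcal Y^t_{ijk}}(\mathcal X_{ijk}).\tag{4}$$

We write $\mathcal X^\#=\mathcal L^\#+\mathcal C^\#$.

### B. Recovery Guarantees

**Theorem 1** (Wang, Hou, and Eldar [1, Theorem 1]). *In the model of Section III, let every $f_l$ be strictly log-concave, and set*

$$U_\alpha=\max\left\{\frac{24L_\alpha\sqrt{r\log d}}{\gamma_\alpha\sqrt{Wn_{(2)}}},\ 4\sqrt{\frac{3\alpha L_\alpha\sqrt{2rsn_{(1)}\log d}}{\gamma_\alpha\sqrt W\,N}+\frac{\alpha L_\alpha s}{\gamma_\alpha N}}\right\}.$$

*With probability at least $1-1/d$, every global minimizer in (4) satisfies*

$$\frac{\|\mathcal X^\#-\widetilde{\mathcal X}\|_F}{\sqrt N}\le\min\left\{2\alpha\Big(1+\sqrt{\tfrac{2s}N}\Big),\ U_\alpha\right\}\tag{5}$$

*and*

$$\frac{\|\mathcal L^\#-\widetilde{\mathcal L}\|_F}{\sqrt N}\le\min\left\{2\alpha\Big(1+2\sqrt{\tfrac{2s}N}\Big),\ U_\alpha+2\alpha\sqrt{\tfrac{2s}N}\right\}.\tag{6}$$

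Our proof also shows that the logarithm and the term containing both $r$ and $s$ are unnecessary.

**Theorem 2.** *Under the same assumptions, with probability at least $1-\frac12(2/e)^d$, every global minimizer in (4) satisfies (5) and (6) with $U_\alpha$ replaced by*

$$V_\alpha=\max\left\{\frac{16L_\alpha\sqrt{2r}}{\gamma_\alpha\sqrt{Wn_{(2)}}},\ 4\sqrt{\frac{\alpha L_\alpha s}{\gamma_\alpha N}}\right\}.$$

For fixed $\alpha$, $L_\alpha$, and $\gamma_\alpha>0$, and for $s=O(rn_{(1)}n_3/W)$, Theorem 2 gives the rate $\sqrt{r/(Wn_{(2)})}$. This is the order of the lower bound stated in [1, Theorem 2] for unquantized Gaussian measurements. It confirms the suggestion in [1] that the logarithmic gap comes from the method of proof. For $n_3=W=1$, it recovers the matrix rate of [5].

### C. Comparison of the Two Proofs

Both proofs start from the strong convexity of $F$. They then differ in three respects.

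1) *Concentration.* The proof in [1] computes two matrix variances and invokes the matrix Bernstein inequality, whose standard proofs rest on Lieb's concavity theorem or the Golden–Thompson inequality. Lemma 1 below needs one Gaussian integral and one exponential integral. It also avoids the volume estimate, approximation step, and union bound of a covering argument.

2) *Tensor algebra.* Block circulant matrices, the tensor nuclear norm, and its duality are all replaced by (2). Since $\rho$ sums over the frequencies instead of maximizing over them, no factor $\log n_3$ arises.

3) *The sparse part.* The two inequalities in (3) force $\alpha\le L_\alpha/\gamma_\alpha$. This lets us absorb the interaction between the low-rank and sparse errors instead of carrying it as a third term.

**Remark 1.** Our proof also covers two points at which the argument written in [1] gives less than Theorem 1. That argument yields $\sqrt{2rsn_{(1)}n_3\log d}$ where $U_\alpha$ has $\sqrt{2rsn_{(1)}\log d}$. It also discards the linear term in Bernstein's inequality, which, as applied there, requires $W=O(n_{(1)}n_3/\log d)$. We obtain the smaller, stated value of $U_\alpha$ for every $W$.

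## V. Conclusion and Future Work

The main guarantee for Q-TRPCA follows from strong convexity and one averaging argument, and it holds without a logarithmic factor. Like the original result, ours concerns the global minimizers of (4). We have not addressed whether an efficient algorithm attains the same bound.

## Appendix

### A. Proof of Theorem 1

**Lemma 1.** *Let $\sigma>0$, and let $\mathcal Z$ be a real random tensor such that $\mathbb E\,e^{\langle\mathcal Z,\mathcal T\rangle}\le e^{\sigma^2\|\mathcal T\|_F^2/2}$ for every fixed real tensor $\mathcal T$. Then*

$$\mathbb E\exp\left(\frac{\rho(\mathcal Z)^2}{8\sigma^2}\right)\le2^{d-1}.$$

*Proof.* By scaling, assume $\sigma=1$. Independently of $\mathcal Z$, draw $\boldsymbol v_1,\dots,\boldsymbol v_{n_3}$ independently and uniformly from the unit sphere of $\mathbb C^{n_2}$, and put

$$P_{\boldsymbol v}\mathcal Z:=\big(\widehat{\boldsymbol Z}_1\boldsymbol v_1,\dots,\widehat{\boldsymbol Z}_{n_3}\boldsymbol v_{n_3}\big)\in\mathbb C^{n_1n_3}\cong\mathbb R^{2n_1n_3}.$$

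We estimate the expectation of $\exp(\|P_{\boldsymbol v}\mathcal Z\|^2/4)$ in two orders.

*Fix $\boldsymbol v$.* By (1), the real-linear map $P_{\boldsymbol v}$ has norm at most one, and hence so does its adjoint $P_{\boldsymbol v}^T$. Let $\boldsymbol\xi\in\mathbb R^{2n_1n_3}$ be an independent vector with i.i.d. centered Gaussian entries of variance $1/2$. Then $\mathbb E\,e^{\langle\boldsymbol\xi,\boldsymbol y\rangle}=e^{\|\boldsymbol y\|^2/4}$ for every $\boldsymbol y$, and $\mathbb E\,e^{\xi_1^2/2}=\sqrt2$. Therefore

$$\mathbb E_{\mathcal Z}\,e^{\|P_{\boldsymbol v}\mathcal Z\|^2/4}=\mathbb E_{\boldsymbol\xi}\mathbb E_{\mathcal Z}\,e^{\langle\mathcal Z,P_{\boldsymbol v}^T\boldsymbol\xi\rangle}\le\mathbb E_{\boldsymbol\xi}\,e^{\|\boldsymbol\xi\|^2/2}=2^{n_1n_3}.\tag{7}$$

*Fix $\mathcal Z$.* Let $\boldsymbol w_k$ be a leading unit right singular vector of $\widehat{\boldsymbol Z}_k$, so that $\|\widehat{\boldsymbol Z}_k\boldsymbol v_k\|\ge\|\widehat{\boldsymbol Z}_k\|\,|\boldsymbol w_k^*\boldsymbol v_k|$. A uniform unit vector is a normalized complex Gaussian vector. Hence $|\boldsymbol w_k^*\boldsymbol v_k|^2$ is distributed as $\eta_1/(\eta_1+\dots+\eta_{n_2})$, where the $\eta_j$ are independent exponential variables of mean one. It follows that

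$$\mathbb P\big(|\boldsymbol w_k^*\boldsymbol v_k|^2\ge\tfrac12\big)=\mathbb P(\eta_1\ge\eta_2+\dots+\eta_{n_2})=\mathbb E\,e^{-(\eta_2+\dots+\eta_{n_2})}=2^{1-n_2}.$$

These $n_3$ events are independent. When all of them occur, $\|P_{\boldsymbol v}\mathcal Z\|^2\ge\rho(\mathcal Z)^2/2$. Thus

$$\mathbb E_{\boldsymbol v}\,e^{\|P_{\boldsymbol v}\mathcal Z\|^2/4}\ge2^{(1-n_2)n_3}\,e^{\rho(\mathcal Z)^2/8}.\tag{8}$$

By Tonelli's theorem, (7) and (8) give $\mathbb E\,e^{\rho(\mathcal Z)^2/8}\le2^{d-n_3}\le2^{d-1}$. □

*Proof of Theorem 1.* Put $\mathcal A=\mathcal L^\#-\widetilde{\mathcal L}$, $\mathcal B=\mathcal C^\#-\widetilde{\mathcal C}$, and $\varepsilon=\|\mathcal A+\mathcal B\|_F$. Feasibility and the triangle inequality give

$$\operatorname{rank_t}(\mathcal A)\le2r,\qquad\|\mathcal A\|_F\le2\alpha\sqrt N,\qquad\|\mathcal B\|_F\le2\alpha\sqrt s,\qquad\|\mathcal B\|_1\le2\alpha s.\tag{9}$$

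This proves the first bound in each of the minima (5) and (6). Since $\|\mathcal A\|_F\le\varepsilon+2\alpha\sqrt s$, it remains to show that $\varepsilon\le U_\alpha\sqrt N$ with the stated probability, and we may assume $\gamma_\alpha>0$.

By (3), $4\alpha\gamma_\alpha\le\dot h_1(2\alpha)-\dot h_1(-2\alpha)\le2L_\alpha$, so in particular $\alpha\le L_\alpha/\gamma_\alpha$. For a parameter $\tau>0$, set

$$R=\max\left\{\frac{16L_\alpha}{\gamma_\alpha}\sqrt{\frac{r\tau}W},\ 4\sqrt{\frac{\alpha L_\alpha s}{\gamma_\alpha}}\right\}.$$

Then (9) yields

$$\|\mathcal B\|_F\le R/2,\qquad L_\alpha\|\mathcal B\|_1\le\gamma_\alpha R^2/8.\tag{10}$$

*The noise.* Let $\mathcal Z=-\nabla F(\widetilde{\mathcal X})/W$, that is,

$$\mathcal Z_{ijk}=\frac1W\sum_{t=1}^W\zeta^t_{ijk},\qquad\zeta^t_{ijk}:=-\dot h_{\mathcal Y^t_{ijk}}\big(\widetilde{\mathcal X}_{ijk}\big).$$

The variables $\zeta^t_{ijk}$ are independent, lie in $[-L_\alpha,L_\alpha]$, and have mean $\sum_l\dot f_l(\widetilde{\mathcal X}_{ijk})=0$. By convexity of the exponential, each satisfies Hoeffding's bound [19]

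$$\mathbb E\,e^{\lambda\zeta}\le\cosh(\lambda L_\alpha)\le e^{\lambda^2L_\alpha^2/2}\qquad(\lambda\in\mathbb R).$$

Hence $\|\mathcal Z\|_\infty\le L_\alpha$, and Lemma 1 applies with $\sigma^2=L_\alpha^2/W$. By Markov's inequality, $\rho(\mathcal Z)^2\le8L_\alpha^2\tau/W$ with probability at least $1-2^{d-1}e^{-\tau}$. On this event, which does not depend on the choice of minimizer,

$$\sqrt{2r}\,\rho(\mathcal Z)\le\gamma_\alpha R/4.\tag{11}$$

*The error.* All entries of $\mathcal X^\#$ and $\widetilde{\mathcal X}$ lie in $[-2\alpha,2\alpha]$. Minimality, Taylor's theorem, and (3) give

$$0\ge\frac{F(\mathcal X^\#)-F(\widetilde{\mathcal X})}W\ge-\langle\mathcal Z,\mathcal A+\mathcal B\rangle+\frac{\gamma_\alpha}2\varepsilon^2.$$

Applying (2) with $q=2r$, and then (10) and (11), we obtain

$$\frac{\gamma_\alpha}2\varepsilon^2\le\sqrt{2r}\,\rho(\mathcal Z)\|\mathcal A\|_F+L_\alpha\|\mathcal B\|_1\le\frac{\gamma_\alpha R}4\Big(\varepsilon+\frac R2\Big)+\frac{\gamma_\alpha R^2}8.$$

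This rearranges to $(\varepsilon-R)(2\varepsilon+R)\le0$. Consequently,

$$\mathbb P\big(\varepsilon\le R\text{ for every global minimizer}\big)\ge1-2^{d-1}e^{-\tau}.\tag{12}$$

Finally, take $\tau=d\log d$. The failure probability is at most $2^{d-1}d^{-d}\le1/d$, because $d\ge2$. Since $d/N\le2/n_{(2)}$ and $16\sqrt2<24$,

$$\frac R{\sqrt N}\le\max\left\{\frac{16L_\alpha\sqrt{2r\log d}}{\gamma_\alpha\sqrt{Wn_{(2)}}},\ 4\sqrt{\frac{\alpha L_\alpha s}{\gamma_\alpha N}}\right\}\le U_\alpha.\qquad\square$$

### B. Proof of Theorem 2

Take $\tau=d$ in (12). The failure probability is at most $\frac12(2/e)^d$, and $d/N\le2/n_{(2)}$ gives $R/\sqrt N\le V_\alpha$. Both bounds then follow from (9) as before. □
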